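# What an Invariance Margin Costs: Sharp Limits for Smooth Conditional Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample guarantees for kernel invariant causal prediction assume that a margin separates the non-invariant covariate sets from invariance. We determine how large that margin can be when the conditional mean embeddings are smooth. Smoothness is measured by a number $\kappa$ that extends the condition number of a Gaussian design. If the environments activate all $s$ parents and all $t$ descendants of the target, the largest possible mean-square margin is of order

$$\min\{1,\ \kappa/s,\ (\kappa/t)\log(2+t/\kappa)\}.$$

Without activation, a margin $\gamma$ forces the invariant family, read as a Boolean function, to have quantum query complexity $O(\sqrt\kappa/\gamma)$. The family is then a union of intervals whose description length does not depend on the ambient dimension. At constant margin this second bound is attained for every Boolean function, by linear Gaussian models on pools that select one covariate from each of several pairs.

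## 1 Introduction

Invariant causal prediction (ICP) looks for the causes of a target $Y$ among the sets $S$ for which the law of $Y$ given $X_S$ is the same in every environment [2]. Patel [1] formulates this criterion through conditional mean embeddings. He shows that, under modularity and two activation conditions, the invariant sets form an interval:

$$\mathcal S_{\rm inv}=\{S:\ \mathrm{PA}(Y)\subseteq S,\ S\cap\mathrm{DE}(Y)=\emptyset\}.\tag{1}$$

His recovery theorem resolves this family within a candidate pool. Its sample size is polynomial in the inverse margin, and involves the dimension and the pool size only through logarithms.

That guarantee treats the margin and the smoothness of the embeddings as separate hypotheses, but they constrain each other. A margin requires the embedding to move whenever a change of $S$ destroys invariance, and smoothness limits the number of directions in which it can move. We ask how large the margin can be when (1) holds, and which other families can have a margin at all.

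The first question has a sharp answer (Theorem 3). At fixed regularity, the best margin decays as $1/s$ in the number of parents and as $(\log t)/t$ in the number of descendants. The upper bound holds in every regular model, with any number of environments, and two environments attain it. Under bounded overlap, the sample size required in [1] therefore grows polynomially with the number of parents and descendants in the pool (Corollary 4).

The second question leads to query complexity. The gradients of the embeddings, together with dual vectors representing their residuals, yield a feasible point of the semidefinite program that characterises quantum query complexity (Theorem 7). This gives a replacement for (1) that needs neither activation nor faithfulness (Corollary 8). Conversely, any quantum query algorithm can be converted into a Gaussian model whose invariances are exact (Theorem 9).

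Section 3 fixes the setting, Section 4 treats activated models, and Section 5 treats general families. The appendices contain the proofs.

## 2 Related Work

Under faithfulness, the invariant sets can be read from the causal graph [3]. Existing lower bounds for ICP concern error probabilities in linear Gaussian models [4] and the computational cost of finding an invariant set [5]. Faithful distributions are typical [7], although nearly unfaithful Gaussian parameters can occupy a large volume [6]. These results do not bound the margin of the most favourable smooth model, which is our subject.

Two analytic ingredients are known. Bounding the effect of deleting a variable by a derivative and a Poincaré constant is standard in sensitivity analysis [8], and our bound for parents is that argument. Lemma 11 uses the Riesz representation in the way it is used to construct Stein kernels [9].

The general adversary bound is due to Høyer, Lee and Špalek [10]. Reichardt proved it tight through span programs [11], which Karchmer and Wigderson had connected to secret sharing [12]. Our converse follows that circle of ideas. It uses the hybrid argument [13], and it removes the algorithm's error in the spirit of purifiers [14]. The additional requirement here is to control the regression coefficients of the non-invariant sets as well as the invariant ones.

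## 3 Preliminaries

### 3.1 Embeddings and the margin

The covariates are $X_j\in\mathbb R^{p_j}$ for $j\in[d]$, so a covariate may be a block of measurements. The environment $E$ is uniform on a set of size $q$, and the laws $P_e(X)$ are mutually absolutely continuous. A set $S$ is *invariant* if $Y\perp\!\!\!\perp E\mid X_S$. A structural causal model is *activated* if no environment changes the mechanism of $Y$ and (1) holds.

Fix a characteristic kernel on the response, with separable feature space $\mathcal H_Y$ and feature map $\phi$ satisfying $\|\phi(y)\|\le1$. Put

$$\Phi=\phi(Y),\qquad m_S=\mathbb E[\Phi\mid E,X_S],\qquad \hat m_S=\mathbb E[m_S\mid X].$$

Thus $m_S(e,\cdot)$ is the conditional mean embedding in environment $e$. Norms and inner products of random elements are taken in $L^2$.

**Definition 1 (Margin).** The discrepancy of $S$ is $\Delta(S)=\|m_S-\hat m_S\|^2$. The margin on a pool $\mathcal P\subseteq2^{[d]}$ is the minimum $\gamma$ of $\Delta$ over the non-invariant members of $\mathcal P$.

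The discrepancy measures disagreement between the embeddings where the environments overlap. It is at most one and vanishes exactly on invariant sets. If $S$ is invariant then $m_S=\hat m_S$, so for every $T$,

$$\|m_S-m_T\|^2=\|\hat m_S-\hat m_T\|^2+\Delta(T).\tag{2}$$

### 3.2 Regularity

Call $F(e,x)$ *smooth* if it is bounded and continuously differentiable in $x$, with square-integrable gradient. Write $\nabla_j$ for the derivative in block $j$, measured in Hilbert–Schmidt norm when $F$ is vector-valued.

**Assumption 1 (Smooth embeddings).** For each $S\in\mathcal P$, the embedding has a smooth version $m_S(e,x_S)$ with $\sum_{j\in S}\|\nabla_jm_S\|^2\le L^2$.

Dilating the covariates makes $L$ arbitrarily small without changing the margin, so their spread must also be controlled.

**Assumption 2 (Conditional Poincaré inequality).** For each $S\in\mathcal P$ and each smooth real $F$,

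$$\big\|F-\mathbb E[F\mid E,X_S]\big\|^2\le\Lambda\sum_{j\notin S}\|\nabla_jF\|^2 .$$

Summing over coordinates extends this to $\mathcal H_Y$-valued $F$. By the Brascamp–Lieb inequality [15], it holds when each $P_e(X)$ has density $\exp(-V_e)$ with $\nabla^2V_e\succeq I/\Lambda$. It survives bounded changes of density, with a larger constant.

**Definition 2 (Regular model).** A model is *$\kappa$-regular* on $\mathcal P$ if both assumptions hold with $\Lambda L^2\le\kappa$.

For example, take the unit Gaussian kernel on $Y$. Suppose each environment is jointly Gaussian, with $\operatorname{Var}Y\le1$ and $\lambda I\preceq\operatorname{Cov}X\preceq\Lambda I$. Every regression vector then has squared norm at most $1/\lambda$, so the model is $(\Lambda/\lambda)$-regular.

## 4 The Margin Under Activation

### 4.1 Parents and descendants have different costs

For $s,t,\kappa\ge1$, define

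$$\Gamma(s,t,\kappa)=\min\Big\{1,\ \frac\kappa s,\ \frac\kappa t\log_2\Big(2+\frac t\kappa\Big)\Big\}.$$

**Theorem 3 (Optimal margin).** *Let the pool consist of all subsets.*

*(i) Every activated $\kappa$-regular model with $s$ parents and $t$ descendants has $\gamma\le8\,\Gamma(s,t,\kappa)$.*

*(ii) For every $d\ge s+t$, some such model has $\gamma\ge c_0\,\Gamma(s,t,\kappa)$, where $c_0>0$ is absolute. It has two environments, covariate density ratios in $[1/3,3]$, and a four-valued response with kernel $\mathbf 1\{y=y'\}$.*

*Proof sketch.* Each parent uses at least $\gamma/\Lambda$ of the squared gradient of $m_{\mathrm{PA}(Y)}$. Each descendant explains at least $\gamma$ of the residual variance. Disjoint groups of descendants can be merged in pairs while losing at most $2\kappa$ from the sum of their explained variances, and no group explains more than one. Repeated merging gives the logarithm. The matching example places signal at logarithmically many noise levels. Appendix A has the details.

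Part (i) uses only $\mathrm{PA}(Y)$, its maximal proper subsets, and its unions with descendants. It therefore applies after a screening step that retains the parents, with $t$ the number of retained descendants.

### 4.2 Consequences for sample complexity

The margin in [1] is defined from $D(S)=\sum_e\|C^{(e)}_S-\bar C_S\|_{\rm HS}^2$. Here $m_S(e,x)=C_S^{(e)}\psi_S(x_S)$ for a feature map with $\|\psi_S\|\le1$, and $\bar C_S$ is the average operator. Write $\gamma_{\rm HS}$ for that margin, and $\Sigma_{S,e}=\mathbb E_e[\psi_S\otimes\psi_S]$. We say the environments have *overlap* $\eta>0$ if $P_e(X)\ge\eta P_{e'}(X)$ as measures, for all $e,e'$.

**Corollary 4 (Hilbert–Schmidt margin).** *Consider an activated model on the full pool that has overlap $\eta$ and satisfies Assumption 2. Suppose each $\psi_S$ is continuously differentiable and $B$-Lipschitz. Suppose also that the source condition*

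$$C^{(e)}_S=G_{S,e}\Sigma_{S,e}^{\beta/2},\qquad\|G_{S,e}\|_{\rm HS}\le R,$$

*holds with $\beta\in(0,1]$. Then, with $\kappa=\max\{1,\Lambda B^2R^2\}$,*

$$\gamma_{\rm HS}\le q\,R^{2/(1+\beta)}\big(8\,\Gamma(s,t,\kappa)/\eta^2\big)^{\beta/(1+\beta)}.$$

A Gaussian kernel of bandwidth $\sigma$ has $B=1/\sigma$ in every dimension. A source condition with exponent $\beta$ implies the one displayed.

The sample size in [1] contains the factor $\gamma_{\rm HS}^{-(\beta+c)/\beta}$, where $c$ is the eigenvalue-decay parameter. With the constants of Corollary 4 held fixed, this factor is at least of order

$$\big(s+t/\log(2+t)\big)^{(\beta+c)/(1+\beta)}.$$

For a discrete response, a polynomial cost falls on every valid test.

**Corollary 5 (Cost of testing).** *In Theorem 3(i), suppose the overlap is $\eta$, the response is finite with kernel $\mathbf 1\{y=y'\}$, and $P(Y=y\mid X,E)\ge p>0$ for all $y$. Then there is a non-invariant $T$ with the following property. Any test of its invariance that has level $1/4$ over all null laws and power $3/4$ at this model needs at least $p\eta^2/(16\,\Gamma(s,t,\kappa))$ observations, when these are divided equally among environments.*

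## 5 Which Families Admit a Margin

### 5.1 An adversary bound

We now drop all causal assumptions. The *pattern* of a model is the function $f:\mathcal P\to\{0,1\}$ that equals one on the non-invariant sets. We take it to be non-constant and identify sets with their indicator vectors.

**Definition 6 (Adversary bound [10, 11]).** $\operatorname{Adv}(f)$ is the minimum of $\max_S\sum_j\|u_{S,j}\|^2$ over vectors satisfying

$$\sum_{j\in S\triangle T}\langle u_{S,j},u_{T,j}\rangle=1\qquad\text{whenever }f(S)\ne f(T).$$

For every total or partial Boolean function, $\operatorname{Adv}(f)$ is within absolute constant factors of the bounded-error quantum query complexity $Q(f)$ [10, 11].

**Theorem 7 (Adversary bound on the margin).** *On any pool, a $\kappa$-regular model with pattern $f$ satisfies*

$$\gamma\cdot\operatorname{Adv}(f)\le2\sqrt\kappa .$$

*Proof sketch.* Assumption 2 lets us write $\|m_S-m_T\|^2$ as a sum of inner products indexed by $S\triangle T$. Equation (2) lets us divide by this distance, at a cost of $1/\gamma$ in the squared norms. See Appendix B.

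The theorem applies to pools of small sets. Suppose the model is activated, and the pool contains $S_0=\mathrm{PA}(Y)$ and each $S_0\triangle\{j\}$ with $j$ a parent or descendant. Summing the corresponding $s+t$ constraints and applying Cauchy–Schwarz gives $\operatorname{Adv}(f)\ge\sqrt{s+t}$. Sets of size at most $s+1$ thus already force $\gamma\le2\sqrt{\kappa/(s+t)}$.

### 5.2 Structure without activation

**Corollary 8 (Union of intervals).** *Suppose a model is $\kappa$-regular with margin $\gamma$ on the full pool. Then $\mathcal S_{\rm inv}$ is a disjoint union of intervals*

$$\{S:\ A\subseteq S,\ S\cap A'=\emptyset\},\qquad |A|+|A'|=O(\kappa^2/\gamma^4).$$

*Moreover, invariance of $S$ depends only on its intersection with a fixed set of $2^{O(\kappa/\gamma^2)}$ covariates. The implied constants are absolute.*

*Proof.* A total Boolean function has decision-tree depth $O(Q(f)^4)$ and degree $O(Q(f)^2)$ [16]. A Boolean function of degree $k$ depends on at most $k2^{k-1}$ variables [17]. Apply Theorem 7, and take the intervals given by the leaves labelled zero. ∎

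### 5.3 The adversary bound is attained

Index $2n$ covariates by $[n]\times\{0,1\}$, and put $S_x=\{(i,x_i):i\in[n]\}$ for $x\in\{0,1\}^n$. A model *realises* $f:\mathcal D\to\{0,1\}$, where $\mathcal D\subseteq\{0,1\}^n$, if its pattern on the pool $\{S_x:x\in\mathcal D\}$ is $S_x\mapsto f(x)$.

**Theorem 9 (Regularity needed for a pattern).** *There is an absolute $\gamma_0>0$ such that, for every non-constant $f$, the infimum of $\kappa$ over models realising $f$ with margin at least $\gamma_0$ is*

$$\Theta\big(Q(f)^2\big).$$

*The upper bound is attained by a non-degenerate linear Gaussian structural causal model with two environments. These differ only by shift interventions on the covariates.*

On these pools, nonlinear mechanisms and further environments can improve on Gaussian shifts by at most a constant factor.

**Remark 10 (Nested pools).** Some restriction on the pool is needed in Theorem 9. Along an increasing chain of sets, the increments of $m_S$ are orthogonal and their squared norms sum to at most one. By (2), the pattern changes at most $1/\gamma$ times along the chain, whatever the value of $\kappa$.

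## 6 Discussion

The logarithmic dependence on the pool in [1] comes from a union bound at a fixed margin. Theorem 3 shows that, at fixed regularity, the margin cannot stay fixed as parents or descendants are added.

The two halves of that theorem bear on different tasks. The parent bound concerns sets that a search for the minimal invariant set must reject. The descendant bound concerns supersets of $\mathrm{PA}(Y)$. It limits recovery of the whole family (1), but it does not show that descendants make the parent set alone hard to find.

The results have several limits. Assumption 2 is additional to the hypotheses of [1] and excludes discrete covariates. The extremal examples use vector-valued covariates, of dimension $O(\log(2+t))$ in Theorem 3 and possibly exponential dimension in Theorem 9. We do not claim that the exponent in Corollary 4 is sharp. The optimal trade-off between $\gamma$ and $\kappa$ for a general family on the full pool remains open.

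## 7 Conclusion

Smoothness limits both the size of an invariance margin and the families that can have one. Under activation, the best margin is of order $\Gamma(s,t,\kappa)$. In general, a constant margin requires $\kappa$ to be at least of order $Q(f)^2$, and on paired pools that much suffices.

## A Proofs for Section 4

### Proof of Theorem 3(i)

Let $S_0=\mathrm{PA}(Y)$. For $j\in S_0$, the tower property gives $m_{S_0\setminus j}=\mathbb E[m_{S_0}\mid E,X_{S_0\setminus j}]$. By (2) and Assumption 2,

$$\gamma\le\|m_{S_0}-m_{S_0\setminus j}\|^2\le\Lambda\|\nabla_jm_{S_0}\|^2.$$

Summing over $j$ gives $s\gamma\le\kappa$.

For $T\subseteq\mathrm{DE}(Y)$, put $F_T=m_{S_0\cup T}-m_{S_0}$ and $v(T)=\|F_T\|^2$. The function $F_T$ is the projection of $\Phi-m_{S_0}$ onto the functions of $(E,X_{S_0\cup T})$, so $v(T)\le1$. By (2), $v(\{j\})\ge\gamma$.

Let $T_1,\dots,T_k$ be disjoint, with $k$ even. Each $F_{T_i}$ has conditional mean zero given $(E,X_{S_0})$, and each covariate outside $S_0$ enters at most one of them. Hence

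$$\Big\|\sum_iF_{T_i}\Big\|^2\le\Lambda\sum_i\sum_{j\in T_i}\|\nabla_jm_{S_0\cup T_i}\|^2\le k\kappa.\tag{3}$$

Expanding $\|F_{T_i\cup T_l}-F_{T_i}-F_{T_l}\|^2\ge0$ and using $\langle F_{T_i\cup T_l},F_{T_i}\rangle=v(T_i)$ gives

$$v(T_i\cup T_l)\ge v(T_i)+v(T_l)-2\langle F_{T_i},F_{T_l}\rangle .$$

Merge the groups along a uniformly random perfect matching. By (3), the expected decrease in the sum of their values is at most

$$\frac1{k-1}\sum_{i\ne l}\langle F_{T_i},F_{T_l}\rangle\le\frac{k\kappa}{k-1}\le2\kappa .$$

Some matching therefore loses at most $2\kappa$.

Start from $t_0$ singletons, where $t_0\in(t/2,t]$ is a power of two. After $h\le\log_2t_0$ rounds there are $t_02^{-h}$ groups, so

$$t_0\gamma-2\kappa h\le t_02^{-h}.$$

If $\kappa\le t_0$, take $h=\lfloor\log_2(t_0/\kappa)\rfloor$ to get $\gamma\le(4\kappa/t)\log_2(2t/\kappa)$. Otherwise $\gamma\le1\le2\kappa/t$. Both bounds are at most $(8\kappa/t)\log_2(2+t/\kappa)$. ∎

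### Proof of Theorem 3(ii)

Let $E\in\{\pm1\}$, $Y=(Y_1,Y_2)\in\{\pm1\}^2$ and $\rho=1/8$. The feature map is $\phi(y)=\frac12(1,y_1,y_2,y_1y_2)$. We attach the parents to $Y_1$ and the descendants to $Y_2$, and make the two systems independent given $E$. Any remaining covariates are independent standard normals.

*Parents.* Let $\theta$ be the largest number $2^{-i}$, with $i\ge0$ an integer, that is at most $\sqrt{\kappa/s}$. Put

$$\Omega=\{1,\tfrac12,\dots,\theta\},\qquad g(z)=\tfrac14\sum_{\omega\in\Omega}\omega\sin\omega z .$$

Then $g$ is odd and $|g|\le\frac12$. Write $Z$ for the sum of the $s$ scalar parents. In environment $e$, give the parents density $1+eg(Z)$ with respect to $N(0,I_s)$. Draw $Y_1$ with conditional mean $\rho\sin\theta Z$.

Suppose $S$ omits $k$ parents, and let $z$ be the sum of those it contains. Put $M_e(z)=\mathbb E_e[\sin\theta Z\mid X_S]$. For $k\ge1$, the conditional density of $Z$ at $u$ is proportional to $(1+eg(u))\exp(-(u-z)^2/2k)$. It is at most three times the $N(z,k)$ density, so its variance is at most $3k$. Differentiating gives

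$$|M_e'(z)|=\frac{|\operatorname{Cov}_e(\sin\theta Z,Z\mid X_S)|}{k}\le3\theta .$$

The bound $|M_e'|\le3\theta$ also holds for $k=0$. The conditional mean $\mu_1=\rho M_e$ of $Y_1$ thus has squared gradient at most $9\rho^2\theta^2s\le9\rho^2\kappa$.

Now let $k\ge1$. Under $Z\sim N(z,k)$, write $\bar g(z)$ for the mean of $g(Z)$ and $K(z)$ for its covariance with $\sin\theta Z$. Then

$$M_+-M_-=\frac{2K}{1-\bar g^2}.$$

The Gaussian characteristic function gives

$$K(z)=\sum_{\omega\in\Omega}a_\omega\Big[\cos(\omega-\theta)z+\exp(-k\theta\omega)\cos(\omega+\theta)z\Big],$$

$$a_\omega=\frac\omega8\exp\Big(-\frac{k(\omega-\theta)^2}2\Big)\big(1-\exp(-k\theta\omega)\big)\ge0 .$$

Under the pooled law, $z$ is a centred Gaussian, possibly zero. Hence $\mathbb E[\cos az\cos bz]\ge0$ and $\mathbb E\cos^2az\ge\frac12$ for all $a,b$. It follows that $\mathbb EK^2\ge\frac12\max_\omega a_\omega^2$.

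If $k\theta^2\ge1$, then $a_\theta\ge\theta/16$. Otherwise some $\omega\in\Omega$ has $\frac14<k\omega^2\le1$, and then

$$a_\omega\ge\frac\omega8\cdot\frac12\cdot\frac{k\theta\omega}2\ge\frac\theta{128}.$$

So whenever a parent is omitted,

$$\mathbb E\,|\mu_1(+,X)-\mu_1(-,X)|^2\gtrsim\theta^2\gtrsim\min\{1,\kappa/s\}.\tag{4}$$

*Descendants.* Put $\epsilon=\min\{1,\kappa/t\}$ and $J=\lfloor\log_2(1/\epsilon)\rfloor$. Define $a\in\mathbb R^{J+1}$ by $a_i=(\epsilon2^{i-1})^{1/2}$ for $0\le i\le J$. Then $\|a\|\le1$ and $2^J\le t$.

Let $Y_2$ be a fair sign. Given $Y_2$ and $e$, the first descendant $W$ has density $1+\rho eY_2\sin\langle a,w\rangle$ with respect to $N(0,I_{J+1})$. The other descendants are $(W+\xi_j)/\sqrt t$, with independent $\xi_j\sim N(0,\operatorname{diag}(2^i))$. In both environments the descendants have the same centred Gaussian law, whose covariance is at most $3I$.

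For a non-empty set $T$ of descendants, write $\mathbb E[\langle a,W\rangle\mid X_T]=\langle b,X_T\rangle$, and let $u\le1$ be the variance of this quantity. If $T$ contains $W$, then $\|b\|^2=u=\|a\|^2$. Otherwise, with $k=|T|$,

$$\|b\|^2=\frac{t\epsilon}2\sum_{i=0}^J\frac{k2^i}{(k+2^i)^2},\qquad u=\frac\epsilon2\sum_{i=0}^J\frac{k2^i}{k+2^i}.$$

The first sum is at most $\sum_i\min\{2^i/k,k/2^i\}\le4$, and each term of the second is at least $\frac12$. In both cases, therefore, $\|b\|^2\le2\kappa$ and $u\ge\epsilon(J+1)/4$.

The conditional mean of $Y_2$ is

$$\mu_2(e,x)=\rho e\exp\big(-(\|a\|^2-u)/2\big)\sin\langle b,x_T\rangle .$$

Its squared gradient is at most $2\rho^2\kappa$. Since $\mathbb E\sin^2\langle b,X_T\rangle=\frac12(1-\exp(-2u))\gtrsim u$,

$$\mathbb E\,|\mu_2(+,X)-\mu_2(-,X)|^2\gtrsim\epsilon(J+1)\gtrsim\Gamma(s,t,\kappa).\tag{5}$$

For $T=\emptyset$ we have $\mu_2=0$.

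*The combined model.* Generate the parents sequentially, then $Y$, then the descendants. This is a structural causal model in which the mechanism of $Y$ does not depend on $e$.

The law $P_e(X)$ has density in $[\frac12,\frac32]$ with respect to a Gaussian of covariance at most $3I$. The conditional laws of that Gaussian have Poincaré constant at most $3$, and the change of density costs a further factor $3$. So we may take $\Lambda=9$.

Since $m_S=\frac12(1,\mu_1,\mu_2,\mu_1\mu_2)$, we may take $L^2=\frac12(9+2)\rho^2\kappa$. Thus $\Lambda L^2\le\kappa$.

Finally, $P(E=+\mid X)\in[\frac14,\frac34]$, so

$$\Delta(S)\ge\tfrac3{16}\,\mathbb E\|m_S(+,X)-m_S(-,X)\|^2.$$

By (4) and (5), every set that omits a parent or contains a descendant has $\Delta(S)\gtrsim\Gamma(s,t,\kappa)$. All other sets are invariant. ∎

### Proof of Corollary 4

Since $\|\Sigma_{S,e}\|\le1$, we have $\|C_S^{(e)}\|_{\rm HS}\le R$. The derivative of $C_S^{(e)}\psi_S$ then has Hilbert–Schmidt norm at most $RB$, so the model is $\kappa$-regular.

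Fix $S$, drop it from the operator notation, and let $\Sigma$ be the average of the $\Sigma_e$. Overlap gives $\Sigma_e\preceq\Sigma/\eta$, and operator monotonicity gives $\Sigma_e^\beta\preceq\eta^{-\beta}\Sigma^\beta$. Hence $C^{(e)}=G_e'\Sigma^{\beta/2}$ with $\|G'_e\|^2_{\rm HS}\le\eta^{-\beta}R^2$.

Let $(\lambda_i,v_i)$ be the eigenpairs of $\Sigma$, and put $w_i=q^{-1}\sum_e\|(G_e'-\bar G')v_i\|^2$. Then

$$\sum_iw_i\le\eta^{-\beta}R^2,\qquad \frac{D(S)}q=\sum_iw_i\lambda_i^\beta .$$

Let $\bar P$ be the pooled law of $X$, and let $\bar m_S=q^{-1}\sum_em_S(e,\cdot)$. Using $P_e\ge\eta\bar P$, and the fact that an average minimises the sum of squared distances,

$$\Delta(S)\ge\frac\eta q\sum_e\int\|m_S(e,x)-\bar m_S(x)\|^2\,d\bar P(x).\tag{6}$$

The right side equals $\eta\sum_iw_i\lambda_i^{1+\beta}$. Hölder's inequality now gives

$$D(S)/q\le(\eta^{-\beta}R^2)^{1/(1+\beta)}(\Delta(S)/\eta)^{\beta/(1+\beta)}.$$

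Choose a non-invariant $S$ with $\Delta(S)=\gamma$ and apply Theorem 3(i). ∎

### Proof of Corollary 5

Choose a non-invariant $T$ with $\Delta(T)=\gamma$. Form a null law by replacing $P_e(Y\mid X_T)$ with the pooled conditional law, keeping $P_e(X_T)$ and $P_e(X_{T^c}\mid X_T,Y)$.

Relative entropy is at most $\chi^2$ divergence. The relative entropy of $N$ observations from this null law is therefore at most

$$\frac Np\big\|m_T-\mathbb E[m_T\mid X_T]\big\|^2\le\frac Np\|m_T-\bar m_T\|^2\le\frac{N\gamma}{p\eta^2}.$$

The last step uses $P_e\le\bar P/\eta$ and (6), which needs only overlap. The test forces total variation at least $\frac12$, and hence relative entropy at least $\frac12$ by Pinsker's inequality. Theorem 3(i) completes the proof. ∎

## B Proofs for Section 5

**Lemma 11 (Dual vectors for a residual).** *Under Assumption 2, for each $S\in\mathcal P$ there are vectors $(r_{S,j})_{j\notin S}$ with $\sum_j\|r_{S,j}\|^2\le\Lambda$ such that every smooth $\mathcal H_Y$-valued $F$ satisfies*

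$$\langle F,\Phi-m_S\rangle=\sum_{j\notin S}\langle\nabla_jF,r_{S,j}\rangle .$$

*Proof.* The residual has norm at most one and is orthogonal to the functions of $(E,X_S)$. Therefore

$$|\langle F,\Phi-m_S\rangle|^2\le\big\|F-\mathbb E[F\mid E,X_S]\big\|^2\le\Lambda\sum_{j\notin S}\|\nabla_jF\|^2 .$$

So $(\nabla_jF)_{j\notin S}\mapsto\langle F,\Phi-m_S\rangle$ is a well-defined linear functional of norm at most $\sqrt\Lambda$. Apply the Riesz representation theorem on the closure of its domain. ∎

### Proof of Theorem 7

Because $\langle m_S,\Phi\rangle=\|m_S\|^2$,

$$\|m_S-m_T\|^2=\langle m_T,\Phi-m_S\rangle+\langle m_S,\Phi-m_T\rangle .$$

We may assume $L,\Lambda>0$. Put $\alpha^2=\sqrt\Lambda/L$. Define $a_{S,j}=\alpha\nabla_jm_S$ for $j\in S$, and $a_{S,j}=r_{S,j}/\alpha$ for $j\notin S$. Since $\nabla_jm_T=0$ for $j\notin T$, Lemma 11 gives

$$\|m_S-m_T\|^2=\sum_{j\in S\triangle T}\langle a_{S,j},a_{T,j}\rangle,\qquad\sum_j\|a_{S,j}\|^2\le2\sqrt\kappa.\tag{7}$$

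Set $\lambda_S=\gamma/2$ if $S$ is invariant, and $\lambda_S=\Delta(S)-\gamma/2$ otherwise. Every $\lambda_S$ is at least $\gamma/2$. Consider the matrix

$$H(S,T)=\frac1{\|\hat m_S-\hat m_T\|^2+\lambda_S+\lambda_T}=\int_0^\infty e^{-u\lambda_S}\,e^{-u\|\hat m_S-\hat m_T\|^2}\,e^{-u\lambda_T}\,du .$$

It is positive semidefinite, because the Gaussian kernel on a Hilbert space is. Write $H(S,T)=\langle p_S,p_T\rangle$, so that $\|p_S\|^2=1/(2\lambda_S)\le1/\gamma$.

If exactly one of $S,T$ is invariant, (2) gives $H(S,T)=\|m_S-m_T\|^{-2}$. By (7), the vectors $u_{S,j}=a_{S,j}\otimes p_S$ are feasible in Definition 6, with value at most $2\sqrt\kappa/\gamma$. ∎

### Proof of Theorem 9

The set $S_x\triangle S_y$ consists of both members of each pair $i$ with $x_i\ne y_i$. Concatenating the two vectors of each pair turns a feasible solution for the pattern into one for $f$. Theorem 7 therefore gives $\kappa\ge\gamma_0^2\operatorname{Adv}(f)^2/4$, which is the lower bound. The construction has four steps.

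*Step 1: histories of an algorithm.* Take an algorithm for $f$ with real amplitudes, error at most $1/100$, and $M=O(Q(f))$ queries. In standard form it acts on $\bigoplus_{i=0}^n\mathcal H_i$, with projections $\Pi_i$, by

$$\psi_x^{l+1}=U_lO_x\psi_x^l,\qquad O_x=\Pi_0+\sum_{i\ge1}(-1)^{x_i}\Pi_i .$$

Here the $U_l$ are orthogonal and the initial unit vector does not depend on $x$. Write $\psi_x=\psi_x^M$, and let $\Pi$ be the projection onto the output $1$.

Define a vector $h_y$ with one block for each covariate. Block $(i,y_i)$ is zero, and block $(i,1-y_i)$ is $M^{-1/2}(\Pi_i\psi_y^l)_{l<M}$. Then $\|h_y\|\le1$. We have

$$\psi_y^{l+1}-\psi_x^{l+1}=U_lO_x\Big(\psi_y^l-\psi_x^l-2\sum_{i:\,x_i\ne y_i}\Pi_i\psi_y^l\Big).$$

The last sum is $\sqrt M$ times the time-$l$ component of the restriction of $h_y$ to $S_x$. Unrolling the recursion and applying Cauchy–Schwarz gives linear maps $A_x^l$, which read only the blocks in $S_x$, such that for all $y$,

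$$\psi_y^l-\psi_x^l=A_x^lh_y,\qquad\|A_x^l\|\le2M .$$

Write $A_x=A_x^M$. Define $B_xh$ to have block $(i,x_i)$ equal to $h_{(i,x_i)}$, and block $(i,1-x_i)$ equal to $M^{-1/2}(\Pi_iA_x^lh)_{l<M}-h_{(i,x_i)}$. Then $B_x$ also reads only $S_x$, and

$$h_y-h_x=B_xh_y,\qquad\|B_x\|\le2M+2\le4M .$$

*Step 2: exact linear identities.* Let $\Theta=\frac14\Pi+4(I-\Pi)$. Since $\frac1{16}+\frac{16}{100}<\frac14$, we have $\|\Theta\psi_y\|\le\frac12$ when $f(y)=1$, and $\|\Theta^{-1}\psi_x\|\le\frac12$ when $f(x)=0$.

For $\|v\|\le\frac12$, put $F(v)=\bigoplus_{k\ge0}v^{\otimes k}$. Then

$$\langle F(v),F(v')\rangle=\frac1{1-\langle v,v'\rangle},\qquad\|F(v)\|^2\le\frac43 .$$

Only finitely many such vectors occur, so we may work in their finite-dimensional span.

For $f(y)=1$, let $r_y=h_y\otimes F(\Theta\psi_y)$. It vanishes on $S_y$, and $\|r_y\|^2\le\frac43$. We claim that each $x\in\mathcal D$ has a vector $w_x$, supported on $S_x$ and of norm at most $11M$, such that for all $y\in f^{-1}(1)$,

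$$\langle w_x,r_y\rangle=\begin{cases}1&\text{if }f(x)=0,\\ \|r_x\|^2-\langle r_x,r_y\rangle&\text{if }f(x)=1.\end{cases}\tag{8}$$

If $f(x)=0$, take $w_x=-A_x^*\psi_x\otimes F(\Theta^{-1}\psi_x)$. Its norm is at most $3M$, and

$$\langle w_x,r_y\rangle=\frac{\langle\psi_x,\psi_x-\psi_y\rangle}{1-\langle\psi_x,\psi_y\rangle}=1 .$$

If $f(x)=1$, write $G_{xy}=\langle F(\Theta\psi_x),F(\Theta\psi_y)\rangle$. Then $G_{xx}-G_{xy}=G_{xx}G_{xy}\langle\Theta^2\psi_x,\psi_x-\psi_y\rangle$, and so

$$\|r_x\|^2-\langle r_x,r_y\rangle=G_{xy}\Big(\|r_x\|^2\langle\Theta^2\psi_x,\psi_x-\psi_y\rangle+\langle h_x,h_x-h_y\rangle\Big).$$

Thus (8) holds with

$$w_x=-\big(\|r_x\|^2A_x^*\Theta^2\psi_x+B_x^*h_x\big)\otimes F(\Theta\psi_x).$$

Since $\|\Theta^2\psi_x\|\le2$, its norm is at most $(\frac{16}3+4)\frac2{\sqrt3}M\le11M$.

*Step 3: a Gaussian vector.* Let $(Z,V)$ be standard Gaussian on the span of the vectors $(1,r_y)$ with $f(y)=1$. Its covariance is the orthogonal projection onto that span. Write $v_S=\operatorname{Var}(Z\mid V_S)$.

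If $f(x)=0$, then (8) gives $Z=\langle w_x,V\rangle$, so $v_{S_x}=0$.

If $f(x)=1$, then (8) gives $\langle w_x,V\rangle=\|r_x\|^2Z-\langle r_x,V\rangle$. Equivalently,

$$(1+\|r_x\|^2)Z=\langle w_x,V\rangle+N_x,\qquad N_x=Z+\langle r_x,V\rangle .$$

Because $(1,r_x)$ lies in the span, $N_x$ has variance $1+\|r_x\|^2$ and covariance $r_x$ with $V$. It is therefore independent of $V_{S_x}$, and

$$v_{S_x}=\frac1{1+\|r_x\|^2}\in\Big[\frac37,1\Big].$$

In both cases, the regression of $Z$ on $V_{S_x}$ has a coefficient vector of norm at most $11M$.

*Step 4: a non-degenerate model.* Relabel the covariates by $[d]$, where $d=2n$. Take independent standard Gaussian vectors $\xi_j$ and scalars $U$, $W_A$, $\xi_{A,j}$, for $A\subseteq[d]$ and $j\in A$. For small $\epsilon,\sigma>0$, set

$$X_j=\Big(V_j+\sigma\xi_j,\ \Big(\frac{W_A+\xi_{A,j}}{\sqrt{d+1}}\Big)_{A\ni j}\Big),\qquad Y=Z+\epsilon\sum_AW_A+U .$$

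Environment $e\in\{\pm1\}$ tilts this law by $\exp(eG)$, where $G=Z+\sum_Ac_AW_A$. Tilting preserves covariances. It shifts the conditional mean of $Y$ given $X_S$ by $e\,\delta(S)$, where

$$\delta(S)=\operatorname{Cov}(Y,G\mid X_S)=v_S(\sigma)+\epsilon\sum_A\frac{c_A}{1+|S\cap A|}$$

and $v_S(\sigma)=\operatorname{Var}(Z\mid(V+\sigma\xi)_S)$.

The matrix with entries $(1+|S\cap A|)^{-1}$ is invertible. Indeed, the identity

$$\frac1{1+|S\cap A|}=\sum_{C\subseteq S\cap A}\frac{(-1)^{|C|}}{1+|C|}$$

factors it into two unitriangular inclusion matrices and an invertible diagonal matrix. We can therefore choose the $c_A$ so that $\delta(S)=v_S$ exactly, for every $S$. As $\sigma\to0$ with $\epsilon$ fixed, $v_S(\sigma)\to v_S$ and hence $c_A\to0$.

Adding $\sigma\xi$ replaces a regression vector $b$ by $(\Sigma+\sigma^2I)^{-1}\Sigma b$, with $\Sigma=\operatorname{Cov}V_S$. This does not increase its norm. Choose $\epsilon$ so small that the $W_A$ contribute at most one to $\operatorname{Var}Y$ and to each squared coefficient norm. Then choose $\sigma\le1$ so small that $\operatorname{Var}G\le2$.

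The law of $(X,Y)$ in each environment is now a non-degenerate Gaussian, and $S_x$ is invariant exactly when $f(x)=0$. Since $\operatorname{Cov}X\preceq2I$, we may take $\Lambda=2$. With the unit Gaussian kernel on $Y$, we may take $L^2=121M^2+1$. Hence $\kappa=O(Q(f)^2)$.

When $f(x)=1$, the two conditional laws of $Y$ given $X_{S_x}$ have a common variance in $[1,3]$, and their means differ by a constant in $[\frac67,2]$. By translation invariance and compactness, their embeddings are at squared distance at least an absolute $c_1>0$. Since $G$ is sufficient for $E$,

$$\Delta(S_x)\ge\frac{c_1}4\,\mathbb E\operatorname{Var}(E\mid X)\ge\frac{c_1}4\,\mathbb E\operatorname{Var}(E\mid G).$$

Given $E=e$, the law of $G$ is $N(e\nu,\nu)$ with $\nu\le2$. The right side is therefore at least an absolute $\gamma_0>0$.

Finally, pick $x$ with $f(x)=0$, and order the variables as $X_{S_x}$, then $Y$, then the rest. Successive regressions give a linear structural causal model in which the environments change only intercepts. The intercept of $Y$ is unchanged because $S_x$ is invariant. ∎
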